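\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mex}{\operatorname{mex}}
\newcommand{\nim}{\operatorname{nim}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\mw}{\operatorname{mw}}
\newcommand{\CS}{\mathcal{S}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\code}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{More K-Sets and a Conditionally Tight Modular-Width Bound\\ for Node Kayles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Node Kayles, two players take turns deleting a vertex of a graph together with its neighbors, and the last player to move wins.
The standard algorithm for finding the winner evaluates all connected positions, which are called K-sets.
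Let $\gamma$ be the exponential growth rate of the maximum number of K-sets of an $n$-vertex graph.
It is known that $3^{1/3}=1.4422\ldots\le\gamma\le1.6031$, and Kobayashi's analysis shows that the algorithm takes $\gamma^{k}n^{O(1)}$ time on graphs of modular-width $k$.
We prove that $\gamma>1.445$, so the known lower bound example is not extremal.
We then show that $\gamma$, whatever its value is, is the optimal base for modular-width among all algorithms, assuming that quantified CNF formulas with $N$ variables and $m$ clauses of unbounded width cannot be evaluated in $(2-\varepsilon)^N(N+m)^{O(1)}$ time for any $\varepsilon>0$.
The same reduction excludes a polynomial kernel for modular-width unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.
\end{abstract}

%=====================================================
\section{Introduction}\label{sec:intro}
{\em Node Kayles} is played by two players on an undirected graph.
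A move deletes the closed neighborhood of a vertex, and a player who faces the empty graph loses.
We write {\sc Node Kayles} for the problem of deciding whether the first player can force a win.
Schaefer~\cite{Sch78} proved it PSPACE-complete, and Bodlaender and Kratsch~\cite{BK02} solved it in polynomial time on cographs and several other classes.

Bodlaender, Kratsch, and Timmer~\cite{BKT15} analyzed a dynamic programming algorithm that computes the nimber of every connected position arising in the game.
The vertex sets of these positions are the {\em K-sets} of the graph.
They showed that an $n$-vertex graph has $O(1.6031^n)$ K-sets.
They also showed that a spider whose legs have three vertices each has $\Omega(3^{n/3})$ K-sets, and that no tree has more than $n\cdot3^{n/3}$.

Kobayashi~\cite{Kob20} studied the same algorithm under structural parameters.
He proved that it runs in $3^{\tau(G)}n^{O(1)}$ time and in $1.6031^{\mw(G)}n^{O(1)}$ time, where $\tau(G)$ is the vertex cover number and $\mw(G)$ is the modular-width, and he gave a polynomial kernel for neighborhood diversity.
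His count of K-sets is tight for the vertex cover number.
For modular-width, the base is inherited from the bound for general graphs, where he points out the gap between $3^{n/3}$ and $1.6031^n$.

There are thus two ways in which one might improve the bound for modular-width.
One is to count K-sets more carefully, in the hope that the spider is extremal.
The other is to avoid evaluating all K-sets.
The latter works for trees: by identifying isomorphic positions, Hanaka et al.~\cite{HKOY22} solve {\sc Node Kayles} on trees in $2^{n/2}n^{O(1)}$ time.
In this paper, we give a limit for each approach.

Let $\gamma$ be the exponential growth rate of the maximum number of K-sets of an $n$-vertex graph.
Our first result is that $\gamma>1.445$, and the graphs that show this are bipartite (Theorem~\ref{thm:count}).
As far as we know, it is the first exponential improvement on the spider.
An explicit graph with 219 vertices already certifies $\gamma>3^{1/3}$.

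Our second result is a polynomial-time reduction that turns a quantified CNF formula with $N$ variables and $m$ clauses into an instance of {\sc Node Kayles} of modular-width at most
\[
  (1+\eta)\,\frac{N+\log_2 m}{\log_2\gamma}+O(1),
\]
for any fixed $\eta>0$ (Theorem~\ref{thm:reduction}).
Let the {\em QBF hypothesis} be the statement that, for every $\varepsilon>0$, such formulas cannot be evaluated in $(2-\varepsilon)^N(N+m)^{O(1)}$ time.
Under this hypothesis, {\sc Node Kayles} has a $c^{\mw(G)}n^{O(1)}$-time algorithm if and only if $c\ge\gamma$.
Thus the known algorithm has the optimal base, although the value of that base is unknown.
The reduction also shows that the polynomial kernel for neighborhood diversity has no counterpart for modular-width unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

The QBF hypothesis restricts neither the clause width nor the quantifier prefix.
It follows from the corresponding hypothesis for CNF satisfiability with unbounded width, which remains open after the recently reported refutations of the Exponential Time Hypothesis (see \cite[Section~1.2]{MIT26}).
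By a result of Santhanam and Williams~\cite{SW15}, its failure would imply that NEXP has no polynomial-size circuits of logarithmic depth.

Our first construction is guided by an idea of Gaspers and Mackenzie~\cite{GM15}, who exceeded $3^{n/3}$ for minimal separators by giving up the choices in one of many parallel paths and gaining the choice of that path.
Our graphs are different from theirs.
Encoding groups of variables by the states of a gadget is a standard device for tight lower bounds~\cite{LMS18}.
The difficulty here is that the gadget is an unknown near-extremal graph, and any edge attached to it may destroy its K-sets.
We therefore touch the gadget in a single vertex and let the nimber of a position reveal the state of the gadget.

%=====================================================
\section{Preliminaries}\label{sec:preli}
Graphs are finite and simple.
For a vertex set $X$ of a graph $G$, let $N_G(X)$ be the set of vertices outside $X$ with a neighbor in $X$, and let $N_G[X]=X\cup N_G(X)$.
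We drop the braces when $X$ is a single vertex, and the subscript when the graph is clear.
We write $[a,b)$ for the set of integers $x$ with $a\le x<b$, and $\oplus$ for bitwise exclusive or.
For a set $S$ of integers, let $S\oplus x=\{s\oplus x:s\in S\}$.

\subsection{Nimbers and Modules}
Let $\mex(S)$ be the least non-negative integer outside $S$.
The {\em option set} and the {\em nimber} of $G$ are defined recursively by
\[
  \opt(G)=\{\nim(G-N[v]):v\in V(G)\},\qquad \nim(G)=\mex(\opt(G)).
\]
We use the Sprague--Grundy theory in the following form, where $+$ denotes disjoint union.

\begin{theorem}[see \cite{Con01}]\label{thm:SG}
  The first player wins on $G$ if and only if $\nim(G)\ne0$.
  Moreover, $\nim(G_1+G_2)=\nim(G_1)\oplus\nim(G_2)$.
\end{theorem}

Let $H$ be a graph, and let $F_v$ be a non-empty graph for each $v\in V(H)$.
The {\em expansion} $G$ of $H$ by these graphs is obtained from their disjoint union by adding all edges between $F_u$ and $F_v$ for each edge $uv$ of $H$.
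The graphs $F_v$ are called {\em modules}.
For $U\subseteq V(H)$, let $G_U$ be the subgraph of $G$ induced by the modules $F_v$ with $v\in U$.
A move inside $F_v$ deletes all adjacent modules, and so it separates the remainder of $F_v$ from everything else.
Hence
\begin{equation}\label{eq:expansion}
  \opt(G_U)=\bigcup_{v\in U}\bigl(\opt(F_v)\oplus\nim(G_{U\setminus N_H[v]})\bigr).
\end{equation}
In particular, the option set of a {\em join}, which is an expansion of $K_2$, is the union of the option sets of its two modules.

A graph has {\em modular-width} at most $k$ if it is a single vertex, or an expansion of a graph with at least $2$ and at most $k$ vertices by graphs of modular-width at most $k$.
The least such $k\ge1$ is denoted by $\mw(G)$.

\subsection{The Growth Rate of K-Sets}
\begin{definition}[\cite{BKT15}]
  A {\em K-set} of $G$ is a non-empty set of the form $V(G)\setminus N[X]$, with $X$ independent, that induces a connected subgraph.
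\end{definition}

If $X$ is independent, then the vertex set of every component of $G-N[X]$ is a K-set, because we can add to $X$ a maximal independent set of each of the other components.
Let $\kappa(G)$ be the number of K-sets of $G$, and let $\kappa_n$ be its maximum over all $n$-vertex graphs.

\begin{lemma}[\cite{BKT15}]\label{lem:BKT}
  {\sc Node Kayles} on an $n$-vertex graph $G$ is solvable in $\kappa(G)n^{O(1)}$ time, and $\kappa_n=O(1.6031^n)$.
\end{lemma}

\begin{lemma}[{\cite[Lemma~7]{Kob20}}]\label{lem:Kob}
  Let $G$ be an expansion of $H$. Every K-set of $G$ is a K-set of a module or equals $V(G_U)$ for a K-set $U$ of $H$.
\end{lemma}

For a graph $B$ with a root vertex $r$, let $\kappa(B,r)$ be the number of K-sets that contain $r$. We define
\[
  \gamma=\sup\,\kappa(B,r)^{1/(|V(B)|-1)},
\]
where the supremum ranges over rooted graphs with at least two vertices.
Components without $r$ do not affect $\kappa(B,r)$, so it suffices to consider connected graphs $B$.
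To {\em glue} rooted graphs is to take their disjoint union and identify the roots.

\begin{lemma}\label{lem:glue}
  The number $\kappa(B,r)$ is multiplicative under gluing.
  Moreover, $\kappa_n\le n\gamma^{n-1}$ and $\lim_{n\to\infty}\kappa_n^{1/n}=\gamma$.
\end{lemma}
\begin{proof}
  A K-set containing $r$ comes from an independent set $X$ that avoids $N[r]$.
  In a glued graph, the parts of such a set $X$ can be chosen independently, and each part deletes vertices only on its own side.
  A set containing $r$ is connected if and only if its restriction to each side is connected.
  This proves multiplicativity.

  Summing over all choices of the root gives $\kappa_n\le n\gamma^{n-1}$.
  Conversely, let $B$ have $t+1$ vertices.
  Gluing $\lfloor(n-1)/t\rfloor$ copies of $B$ and fewer than $t$ single edges gives an $n$-vertex graph with at least $\kappa(B,r)^{\lfloor(n-1)/t\rfloor}$ K-sets.
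  Hence $\liminf\kappa_n^{1/n}\ge\gamma$.
\end{proof}

Thus $\gamma\le1.6031$. Kobayashi's argument, stated with $\gamma$ in place of this constant, gives the following.

\begin{corollary}\label{cor:upper}
  {\sc Node Kayles} is solvable in $\gamma^{\mw(G)}n^{O(1)}$ time.
\end{corollary}
\begin{proof}
  The graph $G$ is built from $n$ single vertices by fewer than $n$ expansions of graphs with at most $\mw(G)$ vertices.
  Lemmas~\ref{lem:Kob} and~\ref{lem:glue} give $\kappa(G)\le n+n^2\gamma^{\mw(G)}$, and Lemma~\ref{lem:BKT} applies.
\end{proof}

%=====================================================
\section{Graphs with Many K-Sets}\label{sec:count}
A leg of the spider meets a K-set containing the root in one of three ways, and the first vertex of the leg is never played.
We insert a small layer of vertices between the root and the legs.
The first vertex of a leg can then be played, and the inserted layer records which legs were used in this way.

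Let $\CA=(A_1,\dots,A_m)$ be a list of non-empty subsets of a set $T$.
The graph $G_\CA$ consists of a root $r$, the vertices of $T$, and disjoint paths $u_iv_iw_i$ for $1\le i\le m$.
The root is adjacent to all of $T$, and $u_i$ is adjacent to all of $A_i$.
This graph is connected and bipartite, and it has $|T|+3m$ vertices besides the root.
For $D\subseteq T$, let $I(D)=\{i:A_i\subseteq D\}$.
We say that $D$ is {\em covered} if $D=\bigcup_{i\in I(D)}A_i$.

\begin{lemma}\label{lem:covered}
  $\displaystyle\kappa(G_\CA,r)\ge\sum_{D\text{ covered}}3^{\,m-|I(D)|}$.
\end{lemma}
\begin{proof}
  Given a covered set $D$, we form a set $X$ as follows.
  For $i\in I(D)$, we take $u_i$ and $w_i$.
  For $i\notin I(D)$, we take $v_i$, or $w_i$, or no vertex.
  Then $X$ is independent and $N[X]\cap T=D$.

  The set $W=V(G_\CA)\setminus N[X]$ contains $r$ and $T\setminus D$, and it misses the paths with $i\in I(D)$.
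  From a path with $i\notin I(D)$ it contains nothing, only $u_i$, or all three vertices, according to our choice.
  For such an $i$, the vertex $u_i$ has a neighbor in $T\setminus D$.
  Hence $W$ is connected, and it is a K-set.
  Finally, $W$ determines $D$ and all of the choices.
\end{proof}

For example, let $|T|=8$ and let $\CA$ list the 70 four-element subsets of $T$.
The empty set and the 70 sets $A_i$ are covered.
Thus this 219-vertex graph satisfies
\[
  \kappa(G_\CA,r)\ge3^{70}+70\cdot3^{69}=73\cdot3^{69}>3^{218/3},
\]
where the last inequality says that $73^3>3^{11}$.
It follows that $\gamma>3^{1/3}$.
A random list gives a better constant.

\begin{theorem}\label{thm:count}
  $\gamma>1.445$.
  Moreover, there are connected bipartite $n$-vertex graphs with $\Omega(1.445^n)$ K-sets.
\end{theorem}
\begin{proof}
  Let $|T|=6k$ and $m=48k$.
  Each $A_i$ is the set of outcomes of six uniform draws from $T$, and all draws are independent.
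  Fix $D\subseteq T$ with $|D|=3k$.
  Each $A_i$ lies in $D$ with probability $1/64$.
  Conditioned on the set $I(D)$, the draws for the indices in $I(D)$ are independent and uniform in $D$.
  Let $\pi_K$ be the probability that $2K$ independent uniform draws from a $K$-element set hit every element.
  Keeping only the terms with $|D|=3k$ and $|I(D)|=k$ in Lemma~\ref{lem:covered}, we obtain
  \begin{equation}\label{eq:expectation}
    \mathbb{E}\,\kappa(G_\CA,r)\ge
    \binom{6k}{3k}\binom{48k}{k}\Bigl(\frac1{64}\Bigr)^{k}\Bigl(\frac{63}{64}\Bigr)^{47k}\pi_{3k}\cdot3^{47k}.
  \end{equation}

  We estimate $\pi_K$ by the usual Poissonization.
  Let $x=1.5936\ldots$ be the positive solution of $1-e^{-x}=x/2$.
  Let $Y_1,\dots,Y_K$ be independent with $\Pr[Y_i=j]=x^j/(j!\,(e^x-1))$ for $j\ge1$.
  Their mean is $x/(1-e^{-x})=2$, their variance is finite, and they take all positive integer values.
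  The local limit theorem therefore gives $\Pr[\sum_iY_i=2K]=\Theta(K^{-1/2})$.
  Now
  \[
    \pi_K=\frac{(2K)!}{K^{2K}}\sum_{\substack{j_1+\dots+j_K=2K\\ j_1,\dots,j_K\ge1}}\frac1{j_1!\cdots j_K!}
    =\frac{(2K)!}{K^{2K}}\Bigl(\frac{e^x-1}{x^2}\Bigr)^{K}\Pr\Bigl[\sum_iY_i=2K\Bigr].
  \]
  Since $(2K)!\ge(2K/e)^{2K}$ and $e^x-1=x/(2-x)$, we have $\pi_K=\Omega(\lambda^KK^{-1/2})$, where
  \[
    \lambda=\frac{4}{e^2x(2-x)}>0.8358.
  \]

  Up to factors polynomial in $k$, the binomial coefficients in~\eqref{eq:expectation} equal $64^k$ and $(48^{48}/47^{47})^k$.
  Hence
  \[
    \mathbb{E}\,\kappa(G_\CA,r)\ge k^{-O(1)}\Bigl(48\cdot\bigl(\tfrac{189}{188}\bigr)^{47}\cdot\lambda^3\cdot3^{47}\Bigr)^k.
  \]
  We have $(189/188)^{47}>1.283$ and $48\cdot1.283\cdot0.8358^3>35.95$, whereas $1.445^{150}<35.94\cdot3^{47}$.
  For large $k$, some list $\CA$ therefore satisfies $\kappa(G_\CA,r)>1.445^{150k}$.
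  As $G_\CA$ has $150k+1$ vertices, $\gamma>1.445$.
  Gluing copies of this graph as in Lemma~\ref{lem:glue} proves the second statement.
\end{proof}

%=====================================================
\section{Modules with Prescribed Options}\label{sec:modules}
By~\eqref{eq:expansion}, a module influences the game only through its option set.
In this section, we show that modules of modular-width four can have any option set, apart from some large options that are harmless.

We begin with graphs that behave like Nim heaps.
The nimbers of cographs were studied in~\cite{BK02}; we give a construction because we need the exact option sets.

\begin{lemma}\label{lem:heap}
  For every $s\ge1$, one can construct in $s^{O(1)}$ time a graph $Z_s$ with at most $s^2$ vertices, $\mw(Z_s)\le2$, and $\opt(Z_s)=[0,s)$.
\end{lemma}
\begin{proof}
  Let $Z_1=K_1$, and suppose that $s$ is a power of two.
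  By~\eqref{eq:expansion}, $\opt(Z_s+Z_s)=[s,2s)$, so we let $Z_{2s}$ be the join of $Z_s$ and $Z_s+Z_s$.
  For $0<s'<s$, we let $Z_{s+s'}=Z_s+Z_{s'}$, whose option set is $([0,s)\oplus s')\cup([0,s')\oplus s)=[0,s+s')$.
  The size bound follows by induction.
\end{proof}

\begin{lemma}\label{lem:options}
  Let $M$ be a power of two and let $L\subseteq[0,M)$.
  One can construct in $M^{O(1)}$ time a graph $F$ with $\mw(F)\le4$ and $\opt(F)=L\cup[M,2M)$.
\end{lemma}
\begin{proof}
  For $1\le s<M$, expand the path $abcd$ by $F_a=Z_M$, $F_b=K_1$, $F_c=Z_M$, and $F_d=Z_s$.
  Outside the module in which it is made, a move in $F_a$ leaves the join of $Z_M$ and $Z_s$, a move in $F_c$ leaves $Z_M$, and a move in $F_d$ leaves the join of $Z_M$ and $K_1$.
  These three graphs all have nimber $M$, so by~\eqref{eq:expansion} these moves together contribute exactly $[M,2M)$.
  The move in $F_b$ leaves $Z_s$.
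  Hence the expansion has option set $\{s\}\cup[M,2M)$.

  Now start with $Z_M+Z_M$, and join to it, one at a time, these expansions for all $s\in L\setminus\{0\}$.
  If $0\in L$, also join $K_1$.
\end{proof}

\begin{definition}
  A {\em labeled graph} is a graph $H$ with a finite, possibly empty, set $L_v$ of non-negative integers for each vertex $v$.
  The elements of $L_v$ are the {\em labels} of $v$.
  The {\em value} of $U\subseteq V(H)$ is
  \[
    \val(U)=\mex\bigl(\{\val(U\setminus N_H[v])\oplus s: v\in U,\ s\in L_v\}\bigr).
  \]
\end{definition}

\begin{lemma}\label{lem:labeled}
  Given a labeled graph $H$, one can construct an expansion $G$ of $H$ such that $\mw(G)\le\max(|V(H)|,4)$ and $\nim(G_U)=\val(U)$ for all $U\subseteq V(H)$.
  The time is polynomial in $|V(H)|$ and the largest label.
\end{lemma}
\begin{proof}
  Let $M$ be the least power of two that exceeds every label and $\sum_v|L_v|$.
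  Then $\val(U)<M$ for all $U$.
  Use Lemma~\ref{lem:options} to choose $F_v$ with $\opt(F_v)=L_v\cup[M,2M)$.
  By induction on $|U|$ and~\eqref{eq:expansion}, $\opt(G_U)$ consists of the set whose mex is $\val(U)$ and of some integers in $[M,2M)$.
  The latter do not change the mex.
\end{proof}

By Theorem~\ref{thm:SG} and Lemma~\ref{lem:labeled}, $\val(U\cup U')=\val(U)\oplus\val(U')$ whenever $U$ and $U'$ are disjoint and no edge joins them.

%=====================================================
\section{Modular-Width and Quantified Formulas}\label{sec:reduction}
We first show that labels can make the K-sets of an arbitrary graph serve as the memory of a computation.
We then use this memory to evaluate a formula.

\subsection{Computing with K-Sets}
Fix a connected graph $B$ with root $r$ and $t+1$ vertices.
Let $\CS$ be the family of its K-sets that contain $r$, and note that $V(B)\in\CS$.
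For $W\in\CS$ and $v\in W\setminus N_B[r]$, let $W/v$ be the vertex set of the component of $r$ in $B[W\setminus N_B[v]]$.

\begin{lemma}\label{lem:reach}
  The sets reachable from $V(B)$ by steps $W\mapsto W/v$ are exactly the members of $\CS$.
\end{lemma}
\begin{proof}
  If $W=V(B)\setminus N[X]$ with $X$ independent and $v\in W\setminus N[r]$, then $X\cup\{v\}$ is independent and $W/v$ is a component of $B-N[X\cup\{v\}]$.
  So $W/v\in\CS$.

  Conversely, let $W=V(B)\setminus N[X]$ be in $\CS$, and play the vertices of $X$ one at a time.
  The root is never deleted.
  A vertex in the current component of $r$ performs a step, and any other vertex leaves that component unchanged.
  The final component is $W$.
\end{proof}

For $\bW=(W_1,\dots,W_p)\in\CS^p$, we write $\bW[i\gets W]$ for the tuple in which $W_i$ is replaced by $W$.

\begin{definition}\label{def:program}
  A {\em program} on $p$ registers has stages $0,1,\dots,q$.
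  Stage $j$ has a register $b(j)\in\{1,\dots,p\}$ and a finite non-empty set $\Sigma_j$, where $|\Sigma_0|=1$.
  Each stage $j\ge1$ has a map $\varphi_j\colon\CS\times\Sigma_{j-1}\to\Sigma_j$ and is either a {\em reading} or a {\em collecting} stage.
  In a collecting stage, $\Sigma_j$ is the power set of a finite set.

  The program defines functions $f_j\colon\CS^p\to\Sigma_j$.
  The function $f_0$ is constant. For $j\ge1$ and $i=b(j)$,
  \[
    f_j(\bW)=
    \begin{cases}
      \varphi_j(W_i,f_{j-1}(\bW)) & \text{if $j$ is reading,}\\[2pt]
      \varphi_j(W_i,f_{j-1}(\bW))\ \cup\displaystyle\bigcup_{v\in W_i\setminus N_B[r]}f_j(\bW[i\gets W_i/v]) & \text{if $j$ is collecting.}
    \end{cases}
  \]
  Its {\em output} is $f_q(V(B),\dots,V(B))$, and its {\em size} is $p+\sum_j|\Sigma_j|$.
\end{definition}

If $j$ is collecting, $i=b(j)$, and $W_i=V(B)$, then Lemma~\ref{lem:reach} gives
\begin{equation}\label{eq:collect}
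  f_j(\bW)=\bigcup_{W\in\CS}\varphi_j\bigl(W,f_{j-1}(\bW[i\gets W])\bigr).
\end{equation}

\begin{lemma}\label{lem:simulation}
  Given a program, one can construct a labeled graph $H$ with $pt+2q+1$ vertices and an injection $\iota$ from $\Sigma_q$ to the positive integers such that $\val(V(H))$ is the image of the output under $\iota$.
  For fixed $B$, the running time, the labels, and the values of $\iota$ are polynomially bounded in the size of the program.
\end{lemma}
\begin{proof}
  {\em The graph.}
  Glue $p$ copies of $B$, and write $v^i$ for the $i$th copy of a vertex $v\ne r$.
  Add vertices $c_1,\dots,c_q$ and $d_1,\dots,d_q$.
  Each $d_j$ is adjacent to $r$ and to $c_1,\dots,c_j$.
  This is $H$.
  For $0\le j\le q$ and $\bW\in\CS^p$, let
  \[
    U(j,\bW)=\{r\}\cup\{v^i:1\le i\le p,\ v\in W_i\setminus\{r\}\}\cup\{c_h,d_h:1\le h\le j\}.
  \]

  {\em Records and codes.}
  A {\em record of stage $j$} is a triple $(j,W,a)$ with $W\in\CS$ and $a\in\Sigma_j$.
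  For $a,a'\in\Sigma_j$, let $a'\preceq a$ mean $a'\subseteq a$ if $j$ is collecting, and $a'=a$ otherwise.
  Fix a linear order on $\CS$ that extends $\subseteq$, and a linear order on each $\Sigma_j$ that extends $\preceq$.
  Order the records lexicographically, and put an extra symbol $\bot$ before all of them.

  We assign {\em codes} greedily in this order, as in the usual construction of a Sidon set.
  Let $\code{\bot}=0$.
  The code $\code{\beta}$ of a record $\beta$ is the least non-negative integer that is not the exclusive or of three earlier codes, repetitions allowed.
  The excluded set only grows and contains all earlier codes, so the codes strictly increase.
  If there are $R$ records, the codes are at most $R^3$.
  No four distinct codes have exclusive or zero, and hence
  \begin{equation}\label{eq:sidon}
    \code{\alpha}\oplus\code{\beta}=\code{\alpha'}\oplus\code{\beta'}\ne0
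    \quad\Longrightarrow\quad\{\alpha,\beta\}=\{\alpha',\beta'\}.
  \end{equation}

  {\em Rules and labels.}
  Each vertex other than $r$ receives a set of {\em rules} $\alpha\to\beta$, where $\alpha$ is a record or $\bot$, and $\beta$ is a record called the {\em target}.
  The variables below range over all values that meet the stated conditions.
  \begin{itemize}
    \item[R1] The vertex $d_h$ has the rules $\bot\to(j,W,a)$ with $j<h$.
    \item[R2] The vertex $c_h$ has the rules $(h-1,W',a')\to(h,W,a)$ with $\varphi_h(W,a')\not\preceq a$.
    \item[R3] If $v\in N_B(r)$, then $v^i$ has the rules $\bot\to(j,W,a)$ with $b(j)=i$ and $v\in N_B(W)$.
    \item[R4] If $v\notin N_B[r]$, then $v^i$ has the rules $(j,W',a')\to(j,W,a)$ with $b(j)=i$, $W'\cap N_B[v]=\emptyset$, and $v\in N_B(W)$.
    \item[R5] If $v\notin N_B[r]$, then $v^i$ also has the rules $(j,W/v,a')\to(j,W,a)$ with $j$ collecting, $b(j)=i$, $v\in W$, and $a'\not\subseteq a$.
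  \end{itemize}
  In R4 and R5, the set in the target meets $N_B[v]$ and the set on the left does not.
  Thus the two sides of every rule differ.
  For $x\ne r$, let
  \[
    L_x=\{\code{\alpha}\oplus\code{\beta}:\alpha\to\beta\text{ is a rule of }x\}.
  \]
  Let $L_r$ consist of the integers in $[0,R^3+1)$ that are not codes of records. In particular, $0\in L_r$.

  Since $0\notin L_x$ for $x\ne r$, induction shows that $\val(U)=0$ whenever $r\notin U$.
  By additivity, components that do not contain $r$ never affect a value.

  {\em Correctness.}
  We prove by induction on $|U(j,\bW)|$ that
  \begin{equation}\label{eq:claim}
    \val(U(j,\bW))=\code{(j,\,W_{b(j)},\,f_j(\bW))}.
  \end{equation}
  The lemma then follows with $\iota(a)=\code{(q,V(B),a)}$.

  Write $U=U(j,\bW)$ and $i=b(j)$.
  We say that $x\in U$ {\em offers} a record $\beta$ if $\code{\beta}\in L_x\oplus\val(U\setminus N_H[x])$.
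  The root contributes exactly $L_r$ to the set whose mex is $\val(U)$, and it offers no record.
  It therefore suffices to show that $(j,W_i,f_j(\bW))$ is the first record that no vertex offers.

  For each $x\in U\setminus\{r\}$, we have $\val(U\setminus N_H[x])=\code{\alpha_x}$ for the following symbol $\alpha_x$.
  \begin{itemize}
    \item If $x$ is adjacent to $r$, then the move deletes $r$, and $\alpha_x=\bot$.
    \item If $x=c_h$, then the move leaves $U(h-1,\bW)$ and the isolated vertices $c_{h+1},\dots,c_j$.
      By induction, $\alpha_x=(h-1,W_{b(h-1)},f_{h-1}(\bW))$.
    \item If $x=v^{i'}$ with $v\notin N_B[r]$, then the component of $r$ after the move is $U(j,\bW[i'\gets W_{i'}/v])$.
      By induction, $\alpha_x$ is a record of stage $j$.
      If $i'=i$, it is $(j,W_i/v,f_j(\bW[i\gets W_i/v]))$.
  \end{itemize}
  In no case is $\alpha_x$ the target of a rule of $x$.
  This is immediate in the first two cases.
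  In the third case, if $i'\ne i$, then no rule of $x$ involves stage $j$, and if $i'=i$, then $W_i/v$ misses $N_B[v]$.
  By~\eqref{eq:sidon}, it follows that $x$ offers $\beta$ if and only if $\alpha_x\to\beta$ is a rule of $x$.

  We now go through the records in order.
  If $j\ge1$, then $d_j$ offers every record of stage less than $j$ by R1.

  Next, consider a record $(j,W,a)$ such that $W$ precedes $W_i$.
  Then $W_i\not\subseteq W$.
  Since $B[W_i]$ is connected and $r\in W_i\cap W$, some vertex $v\in W_i\setminus W$ has a neighbor in $W$.
  Thus $v\in N_B(W)$ and $v^i\in U$, and $v^i$ offers $(j,W,a)$ by R3 or R4.

  Finally, consider a record $(j,W_i,a)$.
  It is not offered by R1, since $U$ contains $d_h$ only for $h\le j$.
  It is not offered by R3 or R4, since $v^i\in U$ implies $v\in W_i$ and thus $v\notin N_B(W_i)$.
  It is offered by R2 exactly when $j\ge1$ and $\varphi_j(W_i,f_{j-1}(\bW))\not\preceq a$.
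  It is offered by R5 exactly when $j$ is collecting and $f_j(\bW[i\gets W_i/v])\not\subseteq a$ for some $v\in W_i\setminus N_B[r]$.
  By Definition~\ref{def:program}, no vertex offers $(j,W_i,a)$ if and only if $f_j(\bW)\preceq a$.
  The first such $a$ is $f_j(\bW)$, which proves~\eqref{eq:claim}.
\end{proof}

Note that the proof uses both defining properties of a K-set.
The independent set makes it reachable, and connectivity lets the mex distinguish it from the other members of $\CS$.

\subsection{The Reduction}
A {\em quantified CNF formula} is a closed prenex Boolean formula whose matrix is in conjunctive normal form.

\begin{theorem}\label{thm:reduction}
  For every fixed $\eta>0$, there is a polynomial-time algorithm that, given a quantified CNF formula $\Phi$ with $N\ge1$ variables and $m\ge1$ clauses, constructs a graph $G$ such that the first player wins on $G$ if and only if $\Phi$ is true, and
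  \[
    \mw(G)\le(1+\eta)\,\frac{N+\log_2m}{\log_2\gamma}+O(1).
  \]
  The additive constant depends only on $\eta$.
\end{theorem}
\begin{proof}
  By the definition of $\gamma$, some connected rooted graph $(B_0,r)$ with $t_0+1$ vertices and $\kappa(B_0,r)\ge2$ satisfies $t_0/\log_2\kappa(B_0,r)<(1+\eta)/\log_2\gamma$.
  Let $B$ be obtained by gluing copies of $B_0$, let $t$ and $\CS$ be as above, and let $\ell=\lfloor\log_2|\CS|\rfloor$.
  By Lemma~\ref{lem:glue}, sufficiently many copies give
  \begin{equation}\label{eq:rate}
    \frac{t+4}{\ell}\le\frac{1+\eta}{\log_2\gamma}.
  \end{equation}
  Fix a surjection $\delta\colon\CS\to\{0,1\}^\ell$.
  All of these objects depend only on $\eta$.

  Let $p_1=\lceil(\log_2m)/\ell\rceil$ and $p=p_1+\lceil N/\ell\rceil$.
  By repeating clauses, we may index them as $C_y$ with $y\in\{0,1\}^{p_1\ell}$.
  By adding dummy variables, we may assume that the tuple $x$ of variables has length $(p-p_1)\ell$.
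  The matrix of $\Phi$ is equivalent to $\forall y\,C_y(x)$.
  After this replacement, the prefix has $p\ell$ variables.
  Split them into consecutive blocks $z_1,\dots,z_p$ of length $\ell$, numbered from the innermost to the outermost, so that $y$ consists of the first $p_1$ blocks.

  Let $\psi_0(z_1,\dots,z_p)$ be the truth value of $C_y(x)$.
  For $1\le i\le p$ and $A\subseteq\{0,1\}^\ell$, let $Q_i(A)$ be the truth value obtained by applying the $\ell$ quantifiers of block $i$ to the statement $z_i\in A$.
  Define
  \[
    \psi_i(z_{i+1},\dots,z_p)=Q_i\bigl(\{z:\psi_{i-1}(z,z_{i+1},\dots,z_p)=1\}\bigr).
  \]
  Then $\psi_p$ is the truth value of $\Phi$.

  We compute $\psi_p$ by a program with $p$ registers and $q=2p+1$, where $b(0)=b(q)=1$.
  For $1\le j\le p$, stage $j$ is a reading stage with $b(j)=j$, and it interprets $\delta(W_j)$ as the value of $z_j$.
  An element of $\Sigma_j$ consists of the part of $y$ read so far and one flag bit.
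  The first $p_1$ stages store $y$ and keep the flag at $0$.
  Each later stage up to $p$ keeps $y$, sets the flag to $1$ if its block satisfies a literal of $C_y$, and otherwise leaves the flag unchanged.
  Thus $|\Sigma_j|=O(m)$.
  For $a\in\Sigma_p$, let $Q_0(a)$ be its flag.

  For $1\le i\le p$, stage $p+i$ is a collecting stage with register $i$.
  The set $\Sigma_{p+i}$ is the power set of $\{0,1\}^\ell$, which has constant size, and
  \[
    \varphi_{p+i}(W,a)=
    \begin{cases}
      \{\delta(W)\}&\text{if }Q_{i-1}(a)=1,\\
      \emptyset&\text{otherwise.}
    \end{cases}
  \]
  Stage $q$ is a reading stage with $\Sigma_q=\{0,1\}$ and $\varphi_q(W,a)=Q_p(a)$.

  We claim that, for $0\le i\le p$ and all $\bW$ with $W_1=\dots=W_i=V(B)$,
  \[
    Q_i(f_{p+i}(\bW))=\psi_i(\delta(W_{i+1}),\dots,\delta(W_p)).
  \]
  For $i=0$, this is the meaning of the flag.
  For $i\ge1$, equation~\eqref{eq:collect}, the induction hypothesis, and the surjectivity of $\delta$ give
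  \[
    f_{p+i}(\bW)=\{z:\psi_{i-1}(z,\delta(W_{i+1}),\dots,\delta(W_p))=1\},
  \]
  and the claim follows.
  Hence the output of the program is the truth value of $\Phi$.

  The program has size $O(pm)$.
  Lemmas~\ref{lem:simulation} and~\ref{lem:labeled} yield, in polynomial time, a graph $G'$ with $\nim(G')=\iota(\psi_p)$ and $\mw(G')\le p(t+4)+3$.
  Let $G=G'+Z_{\iota(0)}$, which satisfies the same bound on the modular-width.
  Then $\nim(G)=\iota(\psi_p)\oplus\iota(0)$, which is non-zero exactly when $\Phi$ is true.
  Since $p\le(N+\log_2m)/\ell+2$, the theorem follows from~\eqref{eq:rate}.
\end{proof}

\begin{corollary}\label{cor:tight}
  Assume the QBF hypothesis, and let $c\ge1$.
  Then {\sc Node Kayles} is solvable in $c^{\mw(G)}n^{O(1)}$ time if and only if $c\ge\gamma$.
  In particular, it is not solvable in $1.445^{\mw(G)}n^{O(1)}$ time.
\end{corollary}
\begin{proof}
  For $c\ge\gamma$, use Corollary~\ref{cor:upper}.
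  For $c<\gamma$, choose $\eta>0$ such that $\rho=(1+\eta)\log_2c/\log_2\gamma<1$.
  By Theorem~\ref{thm:reduction}, an algorithm with base $c$ would evaluate quantified CNF formulas in $2^{\rho N}(N+m)^{O(1)}$ time.
  The last statement follows from Theorem~\ref{thm:count}.
\end{proof}

\begin{corollary}\label{cor:kernel}
  Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, {\sc Node Kayles} parameterized by modular-width has no polynomial kernel.
\end{corollary}
\begin{proof}
  Dell and van Melkebeek~\cite{DM14} proved that, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, for no $d\ge3$ and $\varepsilon>0$ can satisfiability of $N$-variable $d$-CNF formulas be reduced in polynomial time to instances with $O(N^{d-\varepsilon})$ bits of any problem.
  A formula without repeated clauses has $m\le4^N$, so Theorem~\ref{thm:reduction} gives $\mw(G)=O(N)$.
  A kernel with $O(\mw(G)^a)$ bits would thus contradict their theorem for any $d>\max(a,2)$.
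\end{proof}

%=====================================================
\section{Concluding Remarks}\label{sec:concl}
The growth rate of the number of K-sets satisfies $1.445<\gamma\le1.6031$, and under the QBF hypothesis it is exactly the optimal base for {\sc Node Kayles} parameterized by modular-width.
Under that hypothesis, improving the base in Kobayashi's bound is therefore the same problem as improving the upper bound on $\gamma$.

We have not determined $\gamma$.
The parameters in Theorem~\ref{thm:count} were chosen to keep the calculation short, and other set systems in Lemma~\ref{lem:covered} may do better.
By Corollary~\ref{cor:tight}, any better rooted graph also improves the conditional lower bound on the running time.

The graphs in Theorem~\ref{thm:reduction} have far more vertices than their modular-width, so the theorem gives no lower bound of the form $c^n$.
It remains open whether {\sc Node Kayles} on $n$-vertex graphs can be solved in $c^n$ time for some $c<\gamma$.

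\end{document}
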